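# Exact $L_1$-subspace Signal Processing of Noisy Data in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known optimal algorithms calculate $K$ $L_1$-norm principal components of $N$ samples of dimension $D$ at a cost whose exponent in $N$ grows with $D$, and this growth is believed to be unavoidable in the worst case. We prove that it disappears when the samples contain Gaussian noise. For any fixed $D$ and $K$, we calculate the exactly optimal components at expected cost $O(DN)$, with failure probability exponentially small in a power of $N$. The signals are arbitrary, their amplitude may grow as a power of $N$, and a growing number of outliers may be unbounded. No eigenvalue gap is assumed. We also show that, if Learning With Errors is exponentially hard, the failure probability cannot be removed: the optimum is easy to find but hard to certify.

## I. Introduction

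$L_1$-norm projection maximization is an outlier-resistant alternative to the singular-value decomposition (SVD). Markopoulos, Karystinos, and Pados [1], [2] showed that it can be solved exactly in polynomial time when the dimension $D$ is fixed and the sample support $N$ is large. Their cost is $O(N^D)$ for one component and $O(N^{DK-K+1})$ for $K$ components, whereas the SVD is linear in $N$. Recent work shows that this gap is real in the worst case. Under the Exponential Time Hypothesis, no exact algorithm has exponent $o(D)$, even for $K=1$ (see [3] and the concurrent work cited there).

Data in signal processing, including both experiments of [1], consist of signals plus noise. In this work we show that on such data the gap closes. Suppose that the signal amplitudes are at most $L$ times the noise level, apart from at most $L$ arbitrary outliers. We find the exact optimum with probability at least $1-e^{-L}$, at expected cost
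$$O(DN)+L^{O(DK)}N^{1-1/(D+1)}.$$
For fixed $D$, the second term is $o(N)$ even if $L$ is a small power of $N$. In the language of smoothed analysis [4], the bound holds in the worst case over the signals and on average over the noise.

The reason is not that noise makes the objective unimodal. White noise produces on the order of $N^{(D-1)/2}$ local maxima. We prove instead that, at every resolution and for all signals, only a few regions come close to the *global* maximum.

## II. Problem Statement

Let $X=[x_1\ \cdots\ x_N]\in\mathbb R^{D\times N}$, $D\ge2$, $K\le D$, and $\mathcal V=\{R=[r_1\ \cdots\ r_K]:R^TR=I_K\}$. We seek a maximizer over $\mathcal V$ of
$$F(R)=\|X^TR\|_1=\sum_{k=1}^Kf(r_k),\qquad f(r)=\sum_{n=1}^N|x_n^Tr|. \tag{1}$$
By [1], [2],
$$\max_{R\in\mathcal V}F(R)=\max_{B\in\{\pm1\}^{N\times K}}\|XB\|_*, \tag{2}$$
where $\|\cdot\|_*$ is the nuclear norm. If $B_{\rm opt}$ attains the right side, an optimal $R$ is $UV^T$, where $U\Sigma V^T$ is the thin SVD of the $D\times K$ matrix $XB_{\rm opt}$.

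We assume that there is an unknown set $\mathcal I$ of at least $N-L$ *nominal* samples with
$$x_n=s_n+g_n,\qquad \|s_n\|\le L,\qquad n\in\mathcal I, \tag{3}$$
where the $g_n\sim\mathcal N(0,I_D)$ are independent and $\|\cdot\|$ is the Euclidean norm. The signals $s_n$ and the non-nominal samples are fixed, unknown, and otherwise arbitrary. The known parameter $L$ is a power of two with
$$L\ge\max\{2^{C_0D^2},\ \ln^2N\}, \tag{4}$$
where $C_0$ is a large absolute constant.

Three comments are in order.

(i) Signals and outliers may be random, provided that they are independent of the $g_n$. Colored Gaussian noise is covered by moving its excess over white noise into $s_n$.

(ii) We count real arithmetic operations, comparisons, square roots, and integer parts of numbers bounded by $N$.

(iii) All constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute.

Throughout, $\varphi$ is the standard normal density and $\gamma,\gamma_1,\gamma_2,\dots$ are independent standard normal variables. A *white-noise matrix* has independent standard normal entries.

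## III. The $L_1$-norm Principal Component of Noisy Data

We first take $K=1$ and identify the difficulties that remain in the presence of noise. The algorithm of Section IV does not depend on this section.

### A. The Hardness of Certifying Optimality

In Learning With Errors (LWE) [5] of dimension $m$ and modulus $q=2m^2$, a sample is a pair $(a,y)$ with $a$ uniform in $\mathbb Z_q^m$ and $y=a^T\tau+e \bmod q$. The entries of the secret $\tau$, and each fresh error $e$, are independent rounded $\mathcal N(0,m)$ variables. We assume that no algorithm of cost $2^{o(m)}$ distinguishes such samples from uniform pairs with constant advantage. This is the usual exponential-hardness assumption, stated in our cost model with uniform and Gaussian random numbers available.

*Proposition 1:* Under this assumption, neither of the following exists for $K=1$.

(i) An algorithm that never returns a suboptimal vector and, on a $D\times N$ white-noise matrix, halts within $2^{D^{O(1)}}N^{O(1)}$ operations with probability at least $1/2$.

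(ii) An algorithm that, for all data satisfying (3) and (4), is correct with probability at least $2/3$ and has expected cost $(LN)^{O(1)}$. $\Box$

In contrast, Section IV *finds* the optimum of a white-noise matrix at expected cost $2^{O(D^3)}N$. The reduction below combines the dimension–modulus trade-off of [6], the passage to Gaussian samples of [7], [8], and the correlation of periodic labels with piecewise-linear functions used in [9].

*Proof:* Let $D=\lceil\ln^2m\rceil$, $t=\lceil m/D\rceil$, and $\delta=q^{-3t}=2^{-o(m)}$. Pad $a$ with uniform entries and $\tau$ with zeros to length $Dt$.

For $z\in\mathbb R^D$, let $a(z)$ list the first $t$ base-$q$ digits of the fractional part of each coordinate. Fix $\theta\in[0,1)^D$. Given a sample $(a,y)$, draw $x\sim\mathcal N(0,m^2I_D)$ conditioned on $a(x+\theta)=a$. Rejection sampling takes $O(q^t)$ expected draws per coordinate.

By Poisson summation, $a(x+\theta)$ is within $e^{-m^2}$ of uniform in total variation when $x$ is unconditioned. Since we use only $2^{o(m)}$ samples, we may treat $x$ as exactly Gaussian.

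Take $N_0=\delta^{-3}$ samples. Put $x$ into a matrix $X_+$ if $0\le y<q/2$, and into $X_-$ otherwise. Write $\psi(y)=\pm1$ accordingly.

For uniform pairs, $X_\pm/m$ are white-noise matrices. For every unit $r$, the mean of $\|X_\pm^Tr\|_1/N_0$ is $m_0=m/\sqrt{2\pi}$. A deviation of $\delta/16$ has probability $\exp(-\Omega(1/(\delta m^2)))$. A $\delta^2$-net of the sphere has $2^{O(m\log m)}$ points. Hence both optima are below $N_0(m_0+\delta/8)$, except with probability $2^{-m}$.

For LWE samples, define $S\in\mathbb Z^D$ by $S_j=\sum_{i=1}^t\tau_{ji}q^{i-1}$. With probability $1-o(1)$ we have $0<\|\tau\|_1\le m^{7/4}$, and then $1\le\|S\|\le q^t$. The fractional part of $q^{i-1}z_j$ is within $1/q$ of its leading digit divided by $q$. Therefore
$$y/q=S^T(x+\theta)+O\big((\|\tau\|_1+|e|)/q\big)\pmod 1 .$$
It follows that $\Psi(z)=\mathrm E_e\,\psi(a(z)^T\tau+e)$ is, up to $o(1)$ in $L_1([0,1)^D)$, a square wave in $S^Tz$. Its Fourier coefficient at $S$ has modulus $2/\pi+o(1)$.

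Let $r=S/\|S\|$ and $\Delta(\theta)=\mathrm E\,[|x^Tr|\Psi(x+\theta)]$. The mean of $\|X_\pm^Tr\|_1/N_0$ is $m_0\pm\Delta(\theta)/2$. With $\omega=2\pi m\|S\|$, two integrations by parts give
$$\widehat\Delta(S)=\widehat\Psi(S)\,m\,\mathrm E[|\gamma|\cos\omega\gamma]=-\widehat\Psi(S)\,m\,\frac{2\varphi(0)+o(1)}{\omega^2}.$$
Thus $\int|\Delta|\ge2\delta$. Since $|\Delta|\le m$, a uniform $\theta$ has $|\Delta(\theta)|\ge\delta$ with probability at least $\delta/m$. For such a $\theta$ and the matching sign, the optimum exceeds $N_0(m_0+3\delta/8)$, except with probability $2^{-m}$.

Now try $m^2/\delta$ random shifts $\theta$. For each shift and each sign, make $m$ runs on fresh samples. Compare the value $\|X_\pm b\|$ of each returned vector $b$ with the threshold $N_0(m_0+\delta/4)$.

For (i), stop each run at the stated cost. Declare "LWE" if, for some shift and sign, no run returns a value below the threshold. This happens with probability $1-o(1)$ for LWE samples, and with probability at most $2^{o(m)}(2/3)^m$ for uniform pairs.

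For (ii), run the algorithm on $\delta^{-2}X_\pm$ plus fresh white noise, with $L=\Theta(\delta^{-3})$. Stop it at ten times its expected-cost bound. With probability at least $1/2$, the returned value is within $2\delta^2\sum_n\|g_n\|\le N_0\delta/16$ of the optimum of $X_\pm$. It never exceeds that optimum. Declare "LWE" if some value is above the threshold.

Both tests cost $2^{o(m)}$ and have advantage $1-o(1)$. $\blacksquare$

### B. Existing Approaches in Literature

Exact methods [1], [2], [10] enumerate the cells of a hyperplane arrangement, and noise does not reduce the number of cells. Semidefinite relaxations [11], [12] guarantee only a constant fraction of the optimal value.

The iteration $b\leftarrow\mathrm{sgn}(X^TXb)$ of [13] and the bit-flipping method of [14] stop at local solutions. Every fixed point of this iteration at which $X^TXb$ has no zero entry gives a strict local maximum of $f$ on the sphere. The following elementary count shows that there are many.

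*Proposition 2:* For a white-noise matrix, the expected number of fixed points is
$$\frac{2\,\mathrm E\big(N^{-1/2}\sum_n|\gamma_n|\big)^{D-1}}{\mathrm E|\gamma|^{D-1}}\ \ge\ \frac{2(2N/\pi)^{(D-1)/2}}{\mathrm E|\gamma|^{D-1}}.\qquad\Box$$

*Proof:* Let $y=N^{-1/2}\sum_nx_n$. By symmetry, the expected number is $2^N\Pr(x_n^Ty>0\text{ for all }n)$. Given $y$, the vector $(x_n^Ty/\|y\|)_n$ is distributed as $(\gamma_n)_n$ conditioned on $N^{-1/2}\sum_n\gamma_n=\|y\|$. The density of $\|y\|$ is $2t^{D-1}\varphi(t)/\mathrm E|\gamma|^{D-1}$ for $t>0$. Integration gives the formula, and Jensen's inequality gives the bound. $\blacksquare$

## IV. Exact Computation of $K$ Components in Linear Time

Our main result is Proposition 3 below.

*Proposition 3:* There is a deterministic algorithm that, given $L$, $K$, and data satisfying (3) and (4), returns $B_{\rm opt}$ and $XB_{\rm opt}$ with probability at least $1-e^{-L}$. Its expected cost is
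$$O(DN)+L^{O(DK)}N^{1-1/(D+1)}.$$
In particular, for fixed $D$ and $K$ there is $\rho>0$ such that, for large $N$, the expected cost is $O(DN)$ and the failure probability is at most $\exp(-N^\rho)$, for all signals of norm at most $N^\rho$ and up to $N^\rho$ arbitrary outliers. $\Box$

The algorithm refines only those regions that may contain the maximum, as Grill, Valko, and Munos do for a Brownian path [15]. It aggregates samples of known sign, as Portnoy and Koenker do in $L_1$ regression [16].

The central step is Proposition 5. It is an isolation statement in the spirit of Beier and Vöcking [17]. Its proof uses a statistically small change of the data, a device that Chatterjee used for fluctuation lower bounds [18].

If $L>N$, the maximization routine of Section IV-C applies to $F$ itself at cost $L^{O(DK)}$. We therefore assume $L\le N$.

We write $A\lesssim B$ for $A\le2^{O(D)}B$. By (4), such factors are smaller than every fixed positive power of $L$ that we use. An event is *negligible* if its probability is $e^{-\Omega(L^2)}$. Since $N^{O(D^2)}\le e^L$, a union of $N^{O(D^2)}$ negligible events is negligible.

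By Bernstein's inequality, a sum $Z$ of independent indicators satisfies
$$\tfrac12\mathrm EZ-L^2\le Z\le2\mathrm EZ+L^2 \tag{5}$$
outside a negligible event. Likewise, $\|g_n\|\le L$ for all $n\in\mathcal I$ outside a negligible event. Call a sample *moderate* if $\|x_n\|\le2L$ and *large* otherwise. Then all nominal samples are moderate, and at most $L$ samples are large.

### A. Evaluation of the Metric at Sublinear Cost

Let $M=\lfloor N^{1/(D+1)}\rfloor$ and divide $[-2L,2L]^D$ into $M^D$ equal cells. In one pass of cost $O(DN)$, store the list, the number, and the sum of the moderate samples in each cell. Keep the large samples separately.

Nominal densities are at most one. By (5), outside a negligible event each cell holds at most $L^{O(D)}N/M^D$ samples. A hyperplane meets $O(DM^{D-1})$ cells.

To count and sum the samples in a halfspace, we scan the lists of the cells met by its boundary and use the stored totals elsewhere. Such a *query* costs at most
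$$T=L^{O(D)}N^{1-1/(D+1)}. \tag{6}$$
In particular, $f(r)$ is evaluated exactly at cost $O(T)$. The samples in a slab can be listed at cost $O(T)$ plus the size of the output.

### B. Local Models of the Metric

A *cube* is a closed dyadic cube in $\mathbb R^D$ that meets the unit sphere and has side between $N^{-4}$ and $L^{-4}$. A *top cube* has side $L^{-4}$. For a top cube $P$ with center $p$, define
$$a(P)=\sum_{n\in\mathcal I}\varphi(s_n^Tp).$$
This measures how many samples lie near the hyperplane $p^\perp$.

If $z\in P$, $|t|\le2/L$, and $|\nu-1|\le L^{-3}$, then $(s_n^Tz-t)/\nu=s_n^Tp+O(1/L)$. Since $|s_n^Tp|\le2L$,
$$\text{the density of }\mathcal N(s_n^Tz,\nu^2)\text{ at }t\text{ is }\Theta(\varphi(s_n^Tp)). \tag{7}$$

The algorithm counts the number $Z$ of moderate samples with $|x_n^Tp|\le1/L$. It sets $\alpha(P)$ to the least power of two that is at least $L(Z+2L^2)$. Always $\alpha(P)\le N^4$. By (5) and (7), outside a negligible event,
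$$\alpha(P)=\Theta(a(P)+L^3). \tag{8}$$
We call the $O(1)$ powers of two allowed by (8) *admissible*. They do not depend on the noise.

Let $Q\subseteq P$ be a cube with center $z$ and side $h$, and write $\alpha=\alpha(P)$. A moderate sample can change sign on $Q$ only if $|x_n^Tz|\le L^2h$. We define a model $f_Q$ of $f$ in two cases.

*1) Case $\alpha h\le1$:* We call $Q$ *terminal*. We retain $|x_n^Tr|$ for the large samples and for those with $|x_n^Tz|\le L^2h$. All other terms are summed into one linear function. Then $f_Q=f$ on $Q$.

*2) Case $\alpha h>1$:* We retain the terms of the large samples. We replace the sum over the moderate samples by its tensor-product interpolant on $Q$, with $L$ Chebyshev nodes per axis.

Either model is built from $L^{O(D)}$ queries.

*Proposition 4:* Outside a negligible event, the following holds for all cubes and all admissible $\alpha$. The model $f_Q$ is a polynomial of degree at most $L^2$ plus at most $L^3$ terms $|x_n^Tr|$. If $Q$ is not terminal, then
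$$|f_Q-f|\le L^5\sqrt{\alpha h^3}\quad\text{on }Q.\qquad\Box \tag{9}$$

*Proof:* By (7), the expected number of nominal samples with $|x_n^Tz|\le L^2h$ is $O(\alpha L^2h)$. Together with (5), this settles the terminal case.

Let $\alpha h>1$ and $\sigma=\sqrt{\alpha h^3}$, so that $\sigma\ge h\ge N^{-4}$. The interpolation operator has uniform norm at most $(1+\ln L)^D\le\sqrt L$ [19]. It therefore suffices to approximate the moderate part of $f$ within $O(L^4\sigma)$ by some polynomial of degree less than $L$.

Up to a linear function, that part is the sum over moderate samples of
$$\beta_n(r)=|x_n^Tr|-\mathrm{sgn}(x_n^Tz)\,x_n^Tr .$$
On $Q$ we have $0\le\beta_n\le2L^2h$, and $\beta_n=0$ unless $|x_n^Tz|\le L^2h$. The non-nominal samples contribute at most $2L^3h\le2L^3\sigma$.

For nominal samples, put $\bar\beta_n=\beta_n\mathbf 1\{\|g_n\|\le L\}$. These variables are independent, are bounded by $2L^2h$, and have total variance $O(L^6\sigma^2)$. By Bernstein's inequality, a deviation of $\sum_n\bar\beta_n(r)$ from its mean by more than $L^4\sigma$ is negligible.

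The sum and its mean are $4LN$-Lipschitz in $r$. A union bound over a grid of spacing $N^{-8}$ therefore bounds the deviation by $2L^4\sigma$ on all of $Q$. Removing the truncation changes the mean by at most $Ne^{-L}\le\sigma$.

It remains to approximate $\mathrm E\beta_n$. Up to a linear function, it equals
$$\mathrm E|x_n^Tr|=\nu\,G(s_n^Tr/\nu),\qquad\nu=(r^Tr)^{1/2},$$
where $G(t)=\mathrm E|t+\gamma|$ for real $t$. Since $G''=2\varphi$ and $G'(0)=0$, the function $G$ extends to an entire function with $|G(t)|\le1+|t|^2$ for $|\mathrm{Im}\,t|\le1$.

Replace $r$ by $z+\zeta(r-z)$ with complex $|\zeta|\le2$. Then $\nu=1+O(L^{-3})$, and the argument of $G$ has modulus at most $2L$ and imaginary part $O(L^{-2})$. So the expression is holomorphic in $\zeta$ and is $O(L^2)$. By Cauchy's estimates, its Taylor polynomial of degree $L-1$ about $z$ has error $O(L^22^{-L})$ on $Q$. Summed over $n$, this error is at most $\sigma$.

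A union bound over the $N^{O(D)}$ cubes completes the proof. $\blacksquare$

### C. The Algorithm

A *box* is a product $Q=Q_1\times\cdots\times Q_K$ of cubes that meets $\mathcal V$. A *top box* is a box made of top cubes, and there are $L^{O(DK)}$ of them. Define
$$\mu(Q)=\max_{R\in\mathcal V\cap Q}\ \sum_kf_{Q_k}(r_k).$$

We use the following results of [20], [21]. Given $s$ polynomials of degree at most $d\ge2$ in $m$ variables, their realizable sign patterns can be listed in $(sd)^{O(m)}$ operations. The same bound holds for eliminating $m$ existentially quantified variables from a system of $s$ such constraints with one additional free variable.

By the first result and Proposition 4, each $f_{Q_k}$ is the maximum of $L^{O(D)}$ explicit polynomials, one for each sign pattern of its retained terms. These patterns are the candidate vectors of [1], formed for a few samples only.

By the second result, for each choice of $K$ patterns, the half-line of numbers not exceeding the corresponding maximum over $\mathcal V\cap Q$ has a univariate description of size $L^{O(DK)}$. Univariate sign determination then compares such maxima exactly, also after adding a given offset. Thus computing and comparing the values $\mu(Q)$, and testing whether a product meets $\mathcal V$, costs $L^{O(DK)}$ per box.

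For a top box $P=P_1\times\cdots\times P_K$, put $\alpha_k=\alpha(P_k)$. Given a tolerance $\varepsilon$, let $h_k(\varepsilon)$ be the largest dyadic $h\le L^{-4}$ such that
$$\alpha_kh\le1\qquad\text{or}\qquad L^5\sqrt{\alpha_kh^3}\le\varepsilon. \tag{10}$$
The *$\varepsilon$-boxes* are the boxes in $P$ with sides $h_1(\varepsilon),\dots,h_K(\varepsilon)$. The complete procedure is given in Fig. 1.

---

**The Linear-time $L_1$-Principal-Components Algorithm**

**Input:** $X$, $K$, $L$.

1. Store the samples in cells as in Section IV-A.
2. For each top box $P$, compute $\alpha_1,\dots,\alpha_K$, set $\mathcal L\leftarrow\{P\}$ and $\varepsilon\leftarrow N^2$, and repeat:
   - Replace $\mathcal L$ by the $\varepsilon$-boxes contained in its members.
   - Delete each $Q$ with $\mu(Q)<\max_{Q'\in\mathcal L}\mu(Q')-2K\varepsilon$.
   - If all cubes are terminal, stop. Otherwise, halve $\varepsilon$.
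3. Among all final boxes, select one with the largest $\mu$, together with the sign patterns that attain it.
4. Form column $k$ of $B$ from its selected pattern. For the samples not retained, use $\mathrm{sgn}(x_n^Tz_k)$, where $z_k$ is the center of the $k$th cube.

**Output:** $B$ and $XB$.

---

*Fig. 1. Exact computation of $K$ $L_1$ principal components of noisy data.*

### D. The Number of Nearly Optimal Boxes

Let $F_P=\max_{\mathcal V\cap P}F$. We call an $\varepsilon$-box $Q$ *nearly optimal* if $\max_{\mathcal V\cap Q}F\ge F_P-4K\varepsilon$.

*Proposition 5:* For every top box $P$, all fixed admissible $\alpha_1,\dots,\alpha_K$, and every $\varepsilon>0$, the expected number of nearly optimal $\varepsilon$-boxes is at most $L^{O(DK)}$. $\Box$

The idea is to modify the data so that $F$ is unchanged on a given box and decreases away from it. A nearly optimal box then lies close to the maximizer. The modification barely changes the distribution of the data, and only a few boxes can be close to the maximizer at once.

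*Proof:* Write $h_k=h_k(\varepsilon)$, and let $p_k$ be the center of $P_k$. For each $\varepsilon$-box $Q$, fix a point $[c_1\ \cdots\ c_K]\in\mathcal V\cap Q$. Let $W_Q$ be the event that every maximizer of $F$ on $\mathcal V\cap P$ satisfies
$$\|r_k-c_k\|\le L^{13}h_k\quad\text{for all }k. \tag{11}$$
At most $(2L^{13}+3)^{DK}$ of the events $W_Q$ hold simultaneously, and there are $N^{O(DK)}$ boxes. It therefore suffices to prove
$$\Pr(Q\text{ is nearly optimal})\le e\Pr(W_Q)+e^{-\Omega(L^2)}. \tag{12}$$

Call $k$ *fine* if $h_k\le L^{-12}$. For other $k$, (11) is automatic. For fine $k$, the side $2h_k$ violates (10), so
$$\alpha_kh_k>\tfrac12,\qquad\varepsilon<3L^5\sqrt{\alpha_kh_k^3}. \tag{13}$$
In particular $\alpha_k>L^{12}/2$, and (8) gives $a(P_k)=\Theta(\alpha_k)$. Put
$$H_k=L^9h_k\le L^{-3},\qquad w_k=L^{-7}(\alpha_kH_k)^{-1/2}\le L^{-7}.$$

*1) Selection of samples:* Let $\eta=L^{-3}$. Write each nominal sample as $x_n=y_n+\eta\xi_n$, with independent $y_n\sim\mathcal N(s_n,(1-\eta^2)I_D)$ and $\xi_n\sim\mathcal N(0,I_D)$. Outside a negligible event, $\|x_n\|,\|y_n\|\le2L$ and $\|\xi_n\|\le L$. For $b\in\{\pm1\}^K$, define
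$$A_b=\{n\in\mathcal I:\ b_jy_n^Tc_j\ge1/L\text{ for all }j\}.$$

Fix a fine $k$. For a pattern $(b_j)_{j\ne k}$, let $\pi_n$ be the probability that
$$b_jy_n^Tc_j\ge1/L\quad\text{for all }j\ne k. \tag{14}$$
Summed over all patterns, these probabilities total at least $1-K/L\ge1/2$. We can therefore fix a pattern $b^{(k)}$ with $\sum_n\pi_n\varphi(s_n^Tp_k)\gtrsim\alpha_k$.

Let $J_k$ consist of the nominal indices that satisfy (14) for this pattern and also
$$|y_n^Tc_k|<1/L,\qquad H_k\le|u_n|\le2H_k,\qquad\text{where }u_n=x_n^Tc_k.$$
The sets $J_k$ and $A_b$ are pairwise disjoint. We claim that, outside a negligible event, the following hold for each fine $k$.

(a) $|J_k|\lesssim\alpha_kH_k$, and $|A_b|\gtrsim\alpha_k/L$ for both completions $b$ of $b^{(k)}$.

(b) For every unit $v\perp c_k$, the number of $n\in J_k$ with $\mathrm{sgn}(u_n)x_n^Tv\le-\eta/2$ is $\gtrsim\alpha_kH_k$.

The components of $(y_n,\xi_n)$ along $c_k$ are independent of those orthogonal to $c_k$, and (14) involves only the latter. Thus (7) gives (a) in expectation, and (5) gives (a).

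For (b), first fix $v$. The event that (14) holds and $|x_n^Tv|\ge\eta$ has probability at least $\pi_n/4$, by conditioning on $y_n$. It depends only on the orthogonal components.

For either sign, the event that $\pm u_n\in[H_k,2H_k]$ and $|\xi_n^Tc_k|\le1$ has probability $\Omega(H_k\varphi(s_n^Tp_k))$ by (7). It forces $|y_n^Tc_k|<1/L$. Choosing the sign opposite to that of $x_n^Tv$, we find that the expected number of $n\in J_k$ with $\mathrm{sgn}(u_n)x_n^Tv\le-\eta$ is $\gtrsim\alpha_kH_k$.

Since $\alpha_kH_k\ge L^9/2$, we can apply (5) on an $L^{-5}$-net of the unit vectors orthogonal to $c_k$. Moving to the nearest net point changes $x_n^Tv$ by at most $2L^{-4}\le\eta/2$. This proves (b).

*2) Modification of the data:* Condition on all $y_n$. For each $n$ that has exactly one index $k$ with $|y_n^Tc_k|<1/L$, condition also on $\xi_n^Tc_k$. This determines the sets $A_b$ and $J_k$ and the values $u_n$ for $n\in J_k$. The remaining coordinates of the $\xi_n$ form a standard Gaussian vector $\xi$.

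Assume that (a) and the bounds on $\|y_n\|$ hold. Both are determined by the conditioning. Give each $n\in J_k$ a distinct partner $n^*\in A_b$, where $b$ completes $b^{(k)}$ with $b_k=\mathrm{sgn}(u_n)$. This is possible because, by (a) and $H_k\le L^{-3}$, each $k$ requests at most $|A_b|/K$ partners from $A_b$.

Let $x_n^\perp$ be the part of $x_n$ orthogonal to $c_k$. Define $X'$ by
$$x_n'=x_n-w_kx_n^\perp,\qquad x_{n^*}'=x_{n^*}+w_kx_n^\perp, \tag{15}$$
and leave all other samples unchanged.

Since $x_n^\perp=\eta(\xi_n^\perp+y_n^\perp/\eta)$, (15) amounts to replacing $\xi$ by $\xi'=\xi+\Gamma\xi+\kappa$. The matrix $\Gamma$ and the vector $\kappa$ are fixed by the conditioning, and
$$\|\Gamma\|_F^2+\|\kappa\|^2\le\sum_{k\text{ fine}}2w_k^2|J_k|(D+4L^8)\le L^{-4}.$$
A change of variables gives $\Pr(\xi\in\mathcal S)=\mathrm E[\mathbf 1\{\xi'\in\mathcal S\}e^{-\Lambda}]$ for every Borel set $\mathcal S$, where
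$$\Lambda=\kappa^T\xi+(\xi^T\Gamma\xi-\mathrm{tr}\,\Gamma)+\tfrac12\|\Gamma\xi+\kappa\|^2+\big(\mathrm{tr}\,\Gamma-\ln\det(I+\Gamma)\big).$$
Each of the four terms has root-mean-square value $O(L^{-2})$. A quadratic polynomial in Gaussian variables exceeds $t\ge2$ times its root-mean-square value with probability $e^{-\Omega(t)}$ [22, Ch. 6]. Hence $\{\Lambda>1\}$ is negligible and, conditionally,
$$\Pr(X'\in W_Q)\le e\Pr(X\in W_Q)+e^{-\Omega(L^2)}. \tag{16}$$

*3) Effect on the metric:* Assume now also (b) and all the norm bounds. Let $F'$ be the metric of $X'$ and let $R\in\mathcal V\cap P$. Consider $n\in J_k$ and its partner $n^*\in A_b$.

For either sample, before and after (15), $x^Tr_j$ differs from $y^Tc_j$ by at most $L^{-2}+2Lw_k+2\sqrt DL^{-3}<1/L$. So $x_{n^*}^Tr_j$ has sign $b_j$ for all $j$, and $x_n^Tr_j$ has sign $b_j$ for all $j\ne k$. The pair therefore contributes
$$(x_n+x_{n^*})^TRb+2(-b_kx_n^Tr_k)_+$$
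to $F(R)$, and likewise to $F'(R)$. The first term is unchanged by (15).

Write $r_k=\lambda_kc_k+v_k$, with $v_k\perp c_k$ and $1/2\le\lambda_k\le1$. With $t_n=-\mathrm{sgn}(u_n)x_n^Tv_k$, we obtain the exact identity
$$F(R)-F'(R)=2\sum_{k\text{ fine}}\ \sum_{n\in J_k}\Big[(t_n-\lambda_k|u_n|)_+-\big((1-w_k)t_n-\lambda_k|u_n|\big)_+\Big].$$
Every bracket is nonnegative. If $R\in Q$, then $|t_n|\le2L\sqrt Dh_k\le H_k/2$, so every bracket vanishes. Thus $F'=F$ on $\mathcal V\cap Q$.

Suppose instead that $R$ violates (11) at some $k$. Then $k$ is fine and $\|v_k\|\ge\|r_k-c_k\|/2\ge L^4H_k/2$. By (b), the number of $n\in J_k$ with $t_n\ge LH_k/4\ge4H_k$ is $\gtrsim\alpha_kH_k$. For each of these, the bracket equals $w_kt_n$. Hence
$$F(R)-F'(R)\gtrsim w_k\alpha_kH_k^2=L^{13/2}\sqrt{\alpha_kh_k^3}.$$
By (13), this loss exceeds $4K\varepsilon$.

If $Q$ is nearly optimal for $X$, every such $R$ therefore satisfies
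$$F'(R)<F_P-4K\varepsilon\le\max_{\mathcal V\cap Q}F'.$$
That is, $X'\in W_Q$. Averaging (16) over the conditioning proves (12). $\blacksquare$

### E. Proof of Proposition 3

Exclude the negligible events of Sections IV-A and IV-B. By (9) and (10), the model of each $\varepsilon$-box is within $K\varepsilon$ of $F$.

A box that contains a maximizer over $\mathcal V\cap P$ has $\mu\ge F_P-K\varepsilon$, while all boxes have $\mu\le F_P+K\varepsilon$. Such a box is never deleted. Every surviving box has $\mu\ge F_P-3K\varepsilon$, and is therefore nearly optimal.

The final models are exact. Hence the selected $B$ satisfies $\mathrm{tr}(R^TXB)=\max_{\mathcal V}F$ for some $R\in\mathcal V$. Since $\|XB\|_*\ge\mathrm{tr}(R^TXB)$, (2) shows that $B$ is optimal.

All cubes are terminal once $\varepsilon\le N^{-4}$, so there are $O(\log N)$ rounds per top box. Halving $\varepsilon$ at most halves each side, so a surviving box has at most $2^{DK}$ successors.

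The values $\alpha_k$ used by the algorithm depend on the data. We therefore bound the number of survivors by the sum of the counts in Proposition 5 over all $2^{O(K)}$ admissible choices. It follows that the expected number of boxes processed is $L^{O(DK)}$, and each costs $L^{O(DK)}T$.

Queries give $XB$, and writing $B$ cell by cell costs $O(KN+KT)$. On the excluded events the cost is at most $N^{O(DK)}$, which adds $O(1)$ to the expectation. Together with (6), this proves the cost bound.

For the last assertion, let $L$ be the least power of two above $N^\rho$, where $\rho$ is a small absolute constant times $1/(D^2K)$. $\blacksquare$

## V. Illustrations

We apply Proposition 3 to the data models of the two experiments in [1].

### Example 1 - Data Dimensionality Reduction

Let the nominal samples be $\mathcal N(0,\Sigma)$, with fixed $\Sigma$ scaled so that $\Sigma\succeq I_D$. They have the form (3) with $s_n\sim\mathcal N(0,\Sigma-I_D)$. The probability that some $\|s_n\|$ exceeds $N^\rho$ is too small to affect the expected cost.

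The exact $L_1$ components are therefore found at expected cost $O(DN)$, even with $N^\rho$ outliers of any magnitude. This includes $\Sigma=I_D$, for which the expected nominal metric is constant on $\mathcal V$.

### Example 2 - Direction-of-Arrival Estimation

Stack the real and imaginary parts of array snapshots received in white Gaussian noise, and normalize the noise variance. For fixed source powers, (3) holds with $L=O(\ln^2N)$ as $N$ grows. A jammer of bounded power may corrupt any number of snapshots, and an unbounded jammer may corrupt $L$ of them.

After one pass over the data, the algorithm examines $(\ln N)^{O(DK)}$ boxes in expectation. The search of [2] examines on the order of $N^{(D-1)K}$ candidate matrices.

## VI. Conclusions

For fixed dimension, the exact $L_1$ principal components of signals in Gaussian noise can be calculated in expected time linear in the sample support, for any number of components. If LWE is exponentially hard, two features of the guarantee are necessary: the possibility of an undetected error, and an exponent of $L$ that grows with the dimension.

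The guarantee is asymptotic. The constants in the sublinear term are large, and we make no claim about running times at moderate $N$.
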